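\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Last Iterate of AdaGrad in Stochastic Convex Optimization: A Short Proof That No Universal Rate Exists}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
AdaGrad and AdaGrad-Norm have well-known rates for the averaged iterate. Ou and Wang recently proved that their \textbf{last iterate} has no universal rate, even on a one-dimensional quadratic with sub-Gaussian noise and bounded iterates. We give a simpler proof of their theorem at full strength. In our instance, each update is a convex combination of the current point and a sample from $\{-D,0,D\}$. This keeps every trajectory bounded, so the oracle needs no stopping rule and no tuned probabilities. The lower bound comes from one event of probability $3^{-n}$. The noise is \textbf{independent across time}, whereas the original oracle depends on the history. A small variant converges on every path and violates the proposed rate almost surely.
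\end{abstract}
\tableofcontents

\section{Introduction}
AdaGrad \citep{mcmahan2010,duchi2011} and its scalar version AdaGrad-Norm \citep{ward2020} divide each step by the square root of the accumulated squared gradients. The stepsize therefore decreases only when nonzero gradients arrive. For smooth convex objectives, with a bounded domain or bounded iterates, this is enough to give an $O(1/\sqrt T)$ expected error for the averaged output \citep{levy2018,ouwang2026}.

The last iterate behaves differently. The main theorem of \citet[Theorem~3.1]{ouwang2026} says that every positive sequence $r_T\to0$ fails as a rate on some fixed instance with sub-Gaussian noise and iterates inside any prescribed radius. Their idea is to start at the minimizer of a quadratic and delay the first noise pulse, which then meets an accumulator that has not grown. Most of their proof is spent making this idea meet the hypotheses. The oracle watches the history and falls silent after one pulse. The pulse size is solved from the radius, the pulse probability is solved from the exponential moment, and the probabilities are made summable so that a late first pulse stays likely enough.

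We keep the delay and remove these devices. If $f(x)=\ell x^2/2$ and the oracle returns $\ell(x_t-z_t)$, then for small $\ell$ the next iterate lies between $x_t$ and $z_t$. An interval containing $x_1$ and all the $z_t$ thus contains the whole trajectory, however many pulses occur. The $z_t$ can then be drawn independently, before the algorithm starts. The complete proof is the three short paragraphs of Appendix~\ref{app:main}, and it relies on no outside result.

\subsection{Our contributions}
Table~\ref{tab:compare} compares the two proofs step by step. Both are scalar and cover the two algorithms at once.
\begin{enumerate}[leftmargin=*]
\item \textbf{A simpler proof, with independent noise.}
Theorem~\ref{thm:main} is the theorem of \citet{ouwang2026}, with the same quantifiers and the same range of parameters. Our proof also shows that the oracle need not depend on the history.
\item \textbf{Convergence without an almost-sure rate.}
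Theorem~\ref{thm:path} divides the $n$th sample by $n$. The resulting instance converges, as the original one does. It also violates the proposed rate on almost every path. Theorem~\ref{thm:main} does not use this supplement.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.21\linewidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.27\linewidth}@{}}
\toprule
Step & Ou and Wang \citep[Appendix~A]{ouwang2026} & This paper\\
\midrule
Tuned constants & Curvature, displacement, pulse size, pulse probability & Curvature\\
Oracle & Switched off after its first pulse & Independent samples\\
Sub-Gaussian bound & Exponential-moment calculation & $|\xi_t|\le\sigma$\\
Bounded iterates & Separate analysis before, at, and after the pulse & One convex combination\\
Probability of the bad event & A product, bounded below using summability & Exactly $3^{-n}$\\
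\bottomrule
\end{tabularx}
\caption{The two proofs of Theorem~\ref{thm:main}. In both, the bad event is that the first nonzero noise arrives at the $n$th scheduled time.}
\label{tab:compare}
\end{table}

\subsection{Related work}
\paragraph{Last iterates of adaptive methods.}
The closest work is \citet{ouwang2026}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. From it we take the quadratic started at its minimizer, the late first pulse, and the choice of the schedule from the proposed rate. \citet{preobrazhenskaia2026} study the last iterate of AdaGrad-Norm on deterministic nonsmooth problems. \citet{oupaudicewang2026} use the Borel--Cantelli lemma to prove almost-sure lower bounds for SGD with predictable stepsizes. That class does not contain the updates studied here, whose denominators include the current gradient.

\paragraph{SGD on a scalar quadratic.}
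Reading a stochastic gradient step on a quadratic as a running average is classical in stochastic approximation \citep{robbins1951}, and we claim no novelty for it. In a lower bound for deterministic stepsizes, \citet[Appendix~B]{jain2019} use the resulting invariance of an interval under bounded noise. They also condition on the sign of the fresh noise relative to the iterate, as we do for Theorem~\ref{thm:path}. Our observation is that this invariance holds path by path for the adaptive stepsize and makes the stopping rule of \citep{ouwang2026} unnecessary.

\paragraph{Arbitrarily slow convergence.}
Defeating a prescribed rate with one distribution along a sparse sequence of sample sizes is a familiar theme in nonparametric statistics \citep{devroye1983,antos2001}. For AdaGrad-Norm, \citet{jiang2027} proves a statement of this kind, in expectation and almost surely, at a critical moment of heavy-tailed noise. It concerns the average squared gradient norm in nonconvex optimization.

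\section{Preliminaries and setup}
\paragraph{Problem and notation.}
We use the setting of \citep{ouwang2026}. The objective $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, with a minimizer $x^\star$ and minimum value $f^\star$. The error at time $t$ is $\Delta_t=f(x_t)-f^\star$.

\paragraph{Oracle and filtration.}
The starting point $x_1$ is deterministic. The answer to the query $x_t$ is $g_t=\nabla f(x_t)+\xi_t$, and $\mathcal F_t$ is the $\sigma$-field generated by $g_1,\ldots,g_t$, with $\mathcal F_0$ trivial. The assumptions involve constants $L,\sigma>0$, and those on the oracle are required for every $t\ge1$.

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Unbiasedness]\label{ass:unbiased}
$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$.
\end{assumption}
\begin{assumption}[Sub-Gaussian noise]\label{ass:subg}
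$\mathbb E[\exp(\|\xi_t\|^2/\sigma^2)\mid\mathcal F_{t-1}]\le e$.
\end{assumption}

\paragraph{Algorithms.}
AdaGrad-Norm accumulates $\|g_t\|^2$, while AdaGrad keeps one accumulator for each coordinate. We only need $d=1$. There, for parameters $b_0,\eta>0$, both methods are the unprojected recursion
\begin{equation}\label{eq:update}
 b_t^2=b_{t-1}^2+g_t^2,\qquad x_{t+1}=x_t-\eta\frac{g_t}{b_t}.
\end{equation}

\section{Main results}
We first state the theorem of Ou and Wang and explain why its proof becomes shorter. We then turn to individual trajectories.

\subsection{No universal last-iterate rate, even with independent noise}
Apart from its final sentence, the following statement is \citep[Theorem~3.1]{ouwang2026}.

\begin{theorem}[No universal last-iterate rate]\label{thm:main}
Let $L,\sigma,b_0,\eta,D>0$, and let $(r_T)$ be a positive sequence tending to zero. One can choose a convex quadratic $f:\mathbb R\to\mathbb R$ with $x^\star=0$, an oracle defined for all $t\ge1$, and deterministic times $T_n\to\infty$ with the following properties. Assumptions~\ref{ass:smooth}--\ref{ass:subg} hold. Started at $x_1=0$, AdaGrad-Norm and AdaGrad satisfy $|x_t-x^\star|\le D$ for all $t$ on every path, and
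\begin{equation}\label{eq:main}
 \lim_{n\to\infty}\frac{\mathbb E[\Delta_{T_n}]}{r_{T_n}}=\infty.
\end{equation}
Moreover, the noise variables $\xi_t$ are independent and satisfy $|\xi_t|\le\sigma$.
\end{theorem}

\begin{proof}[Proof sketch]
Take $g_t=\ell(x_t-z_t)$ with $\ell$ small, where $z_t$ is uniform on $\{-D,0,D\}$ at the times $T_n-1$ and is zero otherwise. Each step moves toward $z_t$ without passing it, so $|x_t|\le D$. With probability $3^{-n}$ the first $n$ samples are $0,\ldots,0,D$, and then $\Delta_{T_n}$ equals a fixed positive constant. It suffices to choose $r_{T_n}\le4^{-n}$. Appendix~\ref{app:main} gives the complete proof.
\end{proof}

\begin{remark}\label{rem:why}
Two facts account for the simplification. First, there is no need to prevent further pulses. They cannot push the iterate out of $[-D,D]$, and those drawn from time $T_n$ onward do not affect $x_{T_n}$. Second, there is no need to make a late first pulse likely. Any positive probability that does not depend on the schedule will do, because $T_n$ is chosen afterward. Our probability $3^{-n}$ is smaller than the order $n^{-2}$ obtained in \citep{ouwang2026}, and this only moves the times $T_n$ further out.
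\end{remark}

\begin{remark}\label{rem:strength}
As in \citep{ouwang2026}, the objective is strongly convex and the rate affects only the schedule. The proof uses the curvature only through $\ell\le L$, $\eta\ell\le b_0$, and $\ell D\le\sigma$. Any $0<\ell\le\min\{L,b_0/\eta\}$, including the value used in \citep{ouwang2026}, is therefore allowed after $D$ is decreased to $\min\{D,\sigma/\ell\}$. The bound $\mathbb E[\Delta_{T_n}]\ge c\,3^{-n}$ holds for every schedule with the same $c>0$. For example, $T_n=\lceil\exp(\exp(2^n))\rceil$ gives $\mathbb E[\Delta_{T_n}]\ge c/(\log\log T_n)^2$.
\end{remark}

\subsection{Convergence on every path, but no almost-sure rate}
Ou and Wang also observe that their instance converges. Letting our samples tend to zero gives the same property in a few lines. Because the noise is never switched off, the rate then fails on typical paths as well.

\begin{theorem}[Pathwise behavior]\label{thm:path}
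The instance in Theorem~\ref{thm:main} can be chosen so that, in addition:
\begin{enumerate}[leftmargin=1.5em]
\item $x_t\to0$ on every path, and $\mathbb E[\Delta_t]\to0$.
\item For some $c>0$ depending only on $L,\sigma,b_0,\eta,D$,
\begin{equation}\label{eq:path}
 \mathbb P\left\{\frac{\Delta_{T_n}}{r_{T_n}}\ge\frac{c\,4^n}{n^4}\right\}\ge\frac13\quad\text{for all }n\ge1,
 \qquad
 \limsup_{n\to\infty}\frac{\Delta_{T_n}}{r_{T_n}}=\infty\quad\text{almost surely}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Divide the $n$th sample by $n$. The iterate is then a running average of a null sequence, which gives part~1. The accumulator grows at most in proportion to the distance traveled, and that distance is $O(n)$ up to time $T_n$. Hence the $n$th sample still receives weight $\Omega(1/n)$. With probability $1/3$ it has the sign of the iterate, so no cancellation occurs. See Appendix~\ref{app:path}.
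\end{proof}

\begin{remark}\label{rem:path}
The almost-sure conclusion is not available from the instance of \citep{ouwang2026}. There, each path has at most one pulse, bounded gradients, and finite length. The calculation in \eqref{eq:length} then shows that the accumulator stays bounded, so every individual path converges geometrically.
\end{remark}

\section{Conclusion}
The absence of a universal last-iterate rate for AdaGrad follows from an invariant interval and the event that the first nonzero sample comes late. Independent, bounded, additive noise is enough, and it also rules out almost-sure rates. The noise law still changes with time, so our results make no claim about identically distributed noise.

\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}
\small

\bibitem[Antos and Kontoyiannis(2001)]{antos2001}
A.~Antos and I.~Kontoyiannis.
Convergence properties of functional estimates for discrete distributions.
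\emph{Random Structures \& Algorithms}, 19:163--193, 2001.

\bibitem[Devroye(1983)]{devroye1983}
L.~Devroye.
On arbitrarily slow rates of global convergence in density estimation.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 62(4):475--483, 1983.

\bibitem[Duchi et~al.(2011)]{duchi2011}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12(61):2121--2159, 2011.

\bibitem[Jain et~al.(2019)]{jain2019}
P.~Jain, D.~Nagaraj, and P.~Netrapalli.
Making the last iterate of SGD information theoretically optimal.
arXiv:1904.12443, 2019.

\bibitem[Jiang(2027)]{jiang2027}
W.~Jiang.
When does AdaGrad-Norm converge under heavy-tailed noise?
arXiv:2612.48379, 2027.

\bibitem[Levy et~al.(2018)]{levy2018}
K.~Y. Levy, A.~Yurtsever, and V.~Cevher.
Online adaptive methods, universality and acceleration.
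In \emph{Advances in Neural Information Processing Systems}, volume~31, 2018.

\bibitem[McMahan and Streeter(2010)]{mcmahan2010}
H.~B. McMahan and M.~J. Streeter.
Adaptive bound optimization for online convex optimization.
In \emph{COLT}, pages 244--256, 2010.

\bibitem[Ou et~al.(2026)]{oupaudicewang2026}
W.~Ou, A.~Paudice, and X.~Wang.
Nearly tight almost sure convergence rates for the last iterate of SGD.
arXiv:2611.24151, 2026.

\bibitem[Ou and Wang(2026)]{ouwang2026}
W.~Ou and X.~Wang.
Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds.
arXiv:2609.32729, 2026.

\bibitem[Preobrazhenskaia et~al.(2026)]{preobrazhenskaia2026}
M.~Preobrazhenskaia, M.~Sidorov, I.~Preobrazhenskii, and E.~Gorbunov.
Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization.
arXiv:2604.10728, 2026.

\bibitem[Robbins and Monro(1951)]{robbins1951}
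H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem[Ward et~al.(2020)]{ward2020}
R.~Ward, X.~Wu, and L.~Bottou.
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
\emph{Journal of Machine Learning Research}, 21(219):1--30, 2020.
\end{thebibliography}

\appendix
\section*{APPENDIX}
Appendix~\ref{app:main} is the entire proof of the main theorem. Appendix~\ref{app:path} proves the supplementary statements about individual paths.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\ell=\min\{L,\,b_0/\eta,\,\sigma/D\}$ and $f(x)=\ell x^2/2$. Since $r_T\to0$, there are integers $1<T_1<T_2<\cdots$ with $r_{T_n}\le4^{-n}$. Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent and uniform on $\{-1,0,1\}$, and set
\begin{equation}\label{eq:oracle}
 g_t=\ell(x_t-z_t),\qquad
 z_t=\begin{cases}D\varepsilon_n,&t=T_n-1,\\0,&\text{otherwise}.\end{cases}
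\end{equation}
The noise $\xi_t=-\ell z_t$ is independent of the past, has mean zero, and is at most $\ell D\le\sigma$ in absolute value. Together with $\ell\le L$, this gives Assumptions~\ref{ass:smooth}--\ref{ass:subg}.

Because $b_t\ge b_0\ge\eta\ell$, the update \eqref{eq:update} is a convex combination:
\begin{equation}\label{eq:convex}
 x_{t+1}=(1-\theta_t)x_t+\theta_tz_t,\qquad \theta_t=\frac{\eta\ell}{b_t}\in(0,1].
\end{equation}
As $x_1=0$ and $|z_t|\le D$, every iterate lies in $[-D,D]$.

With probability $3^{-n}$ we have $(\varepsilon_1,\ldots,\varepsilon_n)=(0,\ldots,0,1)$. On this event the iterate stays at $0$ and all gradients vanish until the query at time $T_n-1$, which returns $-\ell D$. Thus $x_{T_n}=u$, where $u=\eta\ell D/\sqrt{b_0^2+\ell^2D^2}>0$ does not depend on $n$. Since $f\ge f^\star=0$,
\[
 \frac{\mathbb E[\Delta_{T_n}]}{r_{T_n}}\ge\frac{3^{-n}f(u)}{4^{-n}}\longrightarrow\infty.\qedhere
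\]
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}
Replace $D\varepsilon_n$ by $D\varepsilon_n/n$ in \eqref{eq:oracle}. The first two paragraphs of Appendix~\ref{app:main} apply unchanged. The third now gives $x_{T_n}\ge u/n$ on the same event, so the ratio in \eqref{eq:main} is at least $(4/3)^nf(u)/n^2\to\infty$. All conclusions of Theorem~\ref{thm:main} therefore still hold. Below we use \eqref{eq:convex} and the bound $|g_t|\le2\ell D\le2\sigma$.

\begin{proof}[Proof of part 1]
Since $b_t^2\le b_0^2+4\sigma^2t$, we have $\sum_t\theta_t=\infty$ on every path. Given $\delta>0$, choose $s$ such that $|z_t|\le\delta$ for all $t\ge s$. For these $t$, \eqref{eq:convex} gives $|x_{t+1}|-\delta\le(1-\theta_t)(|x_t|-\delta)$. Hence
\[
 |x_T|\le\delta+D\prod_{t=s}^{T-1}(1-\theta_t)\longrightarrow\delta\qquad(T\to\infty).
\]
Thus $x_t\to0$ on every path, and $\mathbb E[\Delta_t]\to0$ by bounded convergence.
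\end{proof}

\begin{proof}[Proof of part 2]
By \eqref{eq:update},
\begin{equation}\label{eq:length}
 b_t-b_{t-1}=\frac{g_t^2}{b_t+b_{t-1}}\le\frac{g_t^2}{b_t}
 =\frac{|g_t|}{\eta}\,|x_{t+1}-x_t|\le\frac{2\sigma}{\eta}\,|x_{t+1}-x_t|.
\end{equation}
Put $T_0=1$. From time $T_{k-1}$ to time $T_k-1$, the iterate moves monotonically toward zero and covers a distance of at most $D$. The next step has length at most $2D$. The total distance traveled up to time $T_n$ is therefore at most $3nD$, and summing \eqref{eq:length} gives
\[
 b_{T_n-1}\le Kn,\qquad K=b_0+6\sigma D/\eta.
\]

Let $s_n=1$ if $x_{T_n-1}\ge0$ and $s_n=-1$ otherwise, and let $B_n=\{\varepsilon_n=s_n\}$. The sign $s_n$ and the events $B_1,\ldots,B_{n-1}$ are determined by $\varepsilon_1,\ldots,\varepsilon_{n-1}$. Given these variables, $B_n$ has probability $1/3$, so the events $B_n$ are independent. On $B_n$, the two terms of \eqref{eq:convex} at $t=T_n-1$ do not have opposite signs. Consequently
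\[
 |x_{T_n}|\ge\theta_{T_n-1}\frac Dn\ge\frac{\eta\ell D}{Kn^2},
 \qquad
 \frac{\Delta_{T_n}}{r_{T_n}}\ge\frac{c\,4^n}{n^4},
 \qquad c=f(\eta\ell D/K).
\]
This proves the first claim in \eqref{eq:path}. By the second Borel--Cantelli lemma, infinitely many $B_n$ occur almost surely, which proves the second.
\end{proof}

\end{document}
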